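\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}

\title{Online Quantification of Input Uncertainty at Nearly Batch Cost\\ by Amplified Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the input model of a simulation is learned from a data stream, every observation calls for a new credible interval for the system performance. Existing methods save simulation by reweighting old outputs, but the weights degenerate faster as the number $d$ of input parameters grows. For exponential families we determine, up to logarithmic factors, how many runs of a black-box simulator are needed to estimate the posterior distribution function of the performance within $\eps$ at every stage while a large data set doubles in size. The answer is $\eps^{-2}$ if the true parameter is drawn from the prior, $\sqrt d\,\eps^{-2}$ if it is fixed, and $d\,\eps^{-2}$ if the guarantee must hold conditionally on the data. The factor $d$ is also unavoidable for every estimator that is unbiased given the data, including importance sampling and exact posterior sampling. One algorithm attains all three rates. It simulates under exaggerated posterior updates and removes the exaggeration with signed weights. Under the prior, three runs per stage give an error of order $t^{-1/2}$ at all stages $t$ simultaneously, up to a factor polylogarithmic in $d$ and $t$. Nothing is assumed about the simulator. The upper bounds are nonasymptotic for independent inputs, and they hold for large samples in every regular exponential family.
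\end{abstract}

\section{Introduction}

The input distributions of a stochastic simulation are fitted to finitely many observations, and the fitting error carries over to the simulated performance. The Bayesian way to measure this input uncertainty is to draw parameters from the posterior, simulate under each of them, and report quantiles of the results \citep{chick,zw,xnb}. For one data set, about $\eps^{-2}$ parameter draws estimate the posterior distribution function of the performance within $\eps$, however many parameters the model has.

With streaming data the posterior changes at every stage, and repeating the experiment is too expensive. \citet{zl} and \citet{lz} posed the problem of staying accurate over a long horizon with only a few simulation runs per stage. The outer layer of the Two-Layer Importance Sampling method of \citet{lz} draws $M$ parameters per stage and reweights those of the last $K$ stages. For fixed $t$ and $K$, they prove an outer-layer error of order $(KM)^{-1/2}$. One would like to take $K=t$, so that every past run counts. As they point out, this fails, because the second moment of the weights then grows like $t^{d/2}$ for a $d$-dimensional parameter.

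Reweighting is also the basis of green simulation \citep{fstaum}, of its use for batch input uncertainty \citep{fsong19}, and of the optimized nested designs of \citet{fsong20}. Sequential Monte Carlo for a static parameter refreshes its samples whenever the weights degenerate, which happens at roughly geometrically spaced times \citep{chopin,smc2}. The spacing shrinks with the dimension, since after $n$ observations about $n/d$ more are enough to move the posterior away from the current samples. This suggests that online quantification must cost $d$ batch experiments each time the data double.

We show that this is true for unbiased reweighting but false for the problem itself. Our method, Amplified Posterior Sampling (APS), estimates the change of the posterior over a short block of data by simulating under a magnified version of that change. Magnification makes the change visible with very few runs. It also creates a nonlinear bias, which an interpolation formula cancels. The resulting signed measure can be far from the true change in total variation. Nevertheless it gives nearly the right answer for any simulator that was fixed before the block arrived.

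Several ingredients come from other fields. Adding estimates of differences over a hierarchy of scales is the idea of multilevel Monte Carlo \citep{heinrich,giles}, of binary-tree counting \citep{dnpr,css}, and of the difference estimators of \citet{wz}. \citet{gks} study the sequential estimation of sequences whose successive differences are small in norm. Here the differences are not small in total variation, and the main task is to build a cheap difference estimator in spite of this. Our construction is related to the use of noise operators, and of numerical differentiation in the noise rate, for dimension-independent property testing \citep{dmn,np}. The interpolation formula is due to \citet{riesz}. To our knowledge, amplified posterior updates and the three rates below are new.

Our contributions are as follows: 1) we give an online algorithm whose cost per doubling of the data is that of a single batch experiment, up to logarithmic factors, and which attains the rate $(KM)^{-1/2}$ with $K=t$ up to such factors; 2) we prove that the minimax cost is of order $\eps^{-2}$, $\sqrt d\,\eps^{-2}$ or $d\,\eps^{-2}$, up to logarithmic factors, according to whether accuracy is required on average, at a fixed true parameter, or conditionally on the data; 3) we prove that estimators that are unbiased given the data pay the factor $d$ even on average.

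\section{Problem Setting}\label{sec:setting}

At stage $t=1,2,\dots$ we observe $\xi_t$. The observations are i.i.d.\ with density $p(\cdot|\theta^c)$, where $\theta^c\in\Theta$ is unknown. Let $\pi_0$ be the prior density and $\pi_t$ the posterior density given $\cF_t=\sigma(\xi_1,\dots,\xi_t)$. We write $\PP_{\theta^c}$ for the law of the stream, and $\PP_{\pi_0}$ for its law when $\theta^c$ is drawn from the prior. For a measure $\nu$ we write $\nu(f)=\int f\,d\nu$, and $\|\nu\|_1$ is its total variation norm.

A \emph{simulator} is any Markov kernel from $\Theta$ to $\RR$. A \emph{run} at $\theta$ returns an independent output $Y$ with distribution function $f_y(\theta)=\PP(Y\le y\mid\theta)$. Our target is
\[
G_t(y)=\pi_t(f_y).
\]
If a run returns the system performance $H(\theta)$, then $G_t$ is the posterior distribution function of the performance, as in \citet{lz}. If a run averages finitely many replications, then $G_t$ is the function estimated by ordinary nested simulation; see Remark~\ref{rem:inner}.

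An online algorithm knows the input model and the prior, and it learns about the simulator only through runs. At stage $t$ it observes $\xi_t$, may make runs at parameters of its choice, and reports a function $\hat G_t$. It may be randomized and adaptive. The runs do not affect the data. We study one doubling of the data, with error
\[
\Err_n=\max_{n\le t\le 2n}\ \sup_{y\in\RR}|\hat G_t(y)-G_t(y)|.
\]
The algorithm has \emph{budget} $B$ if it makes at most $B$ runs in all up to stage $2n$. Corollary~\ref{cor:all} joins the doublings together.

\begin{definition}\label{def:acc}
Let $\eps,\gamma\in(0,1/2)$. An algorithm is $(\eps,\gamma)$-accurate
\begin{itemize}
\item[(a)] \emph{on average}, if $\PP_{\pi_0}(\Err_n>\eps)\le\gamma$ for every simulator;
\item[(b)] \emph{at $\theta^c$}, if $\PP_{\theta^c}(\Err_n>\eps)\le\gamma$ for every simulator;
\item[(c)] \emph{pathwise at $\theta^c$}, if there is a set $E$ of streams with $\PP_{\theta^c}(E)\ge1-\gamma$ such that, for every stream in $E$ and every simulator, the conditional probability of $\{\Err_n>\eps\}$ is at most $\gamma$.
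\end{itemize}
\end{definition}

Criterion (a) uses the law under which credible intervals have their nominal coverage. Criterion (b) is the frequentist one. Criterion (c) has the form of the usual Monte Carlo error bounds, which treat the data as fixed and hold for all bounded integrands. In effect it lets the simulator be chosen after the stream is known.

The error $\Err_n$ controls credible intervals. Suppose that $G_t$ is continuous and $\Err_n\le\eps<\min\{\alpha,1-\alpha\}$. Then $\hat q_t=\inf\{y:\hat G_t(y)\ge\alpha\}$ satisfies $|G_t(\hat q_t)-\alpha|\le\eps$, whether or not $\hat G_t$ is monotone. This guarantee is scale-free, so it remains meaningful as the intervals shrink.

\section{Algorithms}\label{sec:alg}

In this section the system has $d$ independent inputs with independent priors. Thus $\theta=(\theta^1,\dots,\theta^d)$ and $\pi_t=\bigotimes_{i=1}^d\pi^i_t$.

\subsection{Direct Monte Carlo and Importance Sampling}

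Direct Monte Carlo draws fresh parameters from $\pi_t$ at every stage and reports the empirical distribution function of the outputs. It needs about $n\eps^{-2}$ runs on $[n,2n]$.

Importance sampling reuses a draw from $\pi_s$ at stage $t=s+k$ with the weight $\prod_ir_i$, where $r_i=\pi^i_t/\pi^i_s$. For $s$ of order $n$, each $r_i-1$ is typically of order $\sqrt{k/n}$. The product degenerates once $k$ is much larger than $n/d$, which leads to about $d\eps^{-2}$ runs. Each single factor, however, stays close to one until $k$ is comparable to $n$. Our algorithm uses this gap.

\subsection{Amplified Posterior Sampling}\label{sec:aps}

We first estimate one increment $G_t-G_s$. Fix a clipping level $\eta$, an amplification factor $Z$ with $1\le Z\le1/(4\eta)$, and an integer $D\ge1$. Let $\tilde a_i$ be $r_i-1$ clipped to $[-\eta/2,\eta/2]$, and put $a_i=\tilde a_i-\pi_s^i(\tilde a_i)$. Then $|a_i|\le\eta$ and $\pi^i_s(a_i)=0$. The \emph{amplified posterior} is
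\begin{equation}\label{eq:mu}
\mu_z=\bigotimes_{i=1}^d(1+za_i)\,\pi^i_s .
\end{equation}
For $z\in[-Z,Z]$ this is a probability measure, and it can be sampled one input at a time by rejection from $\pi_s^i$. We have $\mu_0=\pi_s$, and $\mu_1$ equals $\pi_t$ apart from the clipping. A large $z$ exaggerates the update, and a negative $z$ reverses it.

To recover $\mu_1-\mu_0$ we use the interpolation formula of \citet{riesz}. For $j=1,\dots,2D$ let $\varphi_j=(2j-1)\pi/(2D)$ and $p_j=1/(4D^2\sin^2(\varphi_j/2))$. The formula states that $\sum_jp_j=1$ and that every trigonometric polynomial $R$ of degree at most $D$ satisfies
\[
R'(\varphi)=D\sum_{j=1}^{2D}(-1)^{j+1}p_j\,R(\varphi+\varphi_j).
\]
Draw $j$ with probabilities $p_j$ and, independently, draw $\varphi$ uniformly from $[0,\arcsin(1/Z)]$. Set
\begin{equation}\label{eq:draw}
\sigma=(-1)^{j+1},\qquad z=Z\sin(\varphi+\varphi_j),\qquad w=D\arcsin(1/Z)\le 2D/Z .
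\end{equation}
Integrating the formula for $R(\varphi)=P(Z\sin\varphi)$ gives
\begin{equation}\label{eq:riesz}
w\,\EE_{\sigma,z}[\sigma P(z)]=P(1)-P(0)\qquad\text{for every polynomial $P$ of degree at most $D$.}
\end{equation}
Now take $M$ independent copies $(\sigma_l,z_l)$, draw $\theta_l\sim\mu_{z_l}$, and make a run at $\theta_l$ with output $Y_l$. The increment estimator is
\begin{equation}\label{eq:inc}
\hat\Delta(y)=\frac wM\sum_{l=1}^M\sigma_l\ind\{Y_l\le y\},
\end{equation}
with $\hat\Delta=0$ if $M=0$. Given the data, its variance is at most $4D^2/(MZ^2)$. If $Z$ is close to $\sqrt{n/k}$, a block of length $k$ therefore needs only about $(k/n)\eps^{-2}$ runs.

We combine such increments over dyadic blocks. The tuning parameter $\Lambda$ is
\begin{equation}\label{eq:Lambda}
\Lambda=1\ \text{ for criterion (a)},\qquad \Lambda=\sqrt d\ \text{ for criterion (b)},\qquad \Lambda=d\ \text{ for criterion (c)}.
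\end{equation}
With constants $C_0,C_1\ge1$ fixed in the analysis, put
\begin{equation}\label{eq:par}
u=C_1\log\frac d{\eps\gamma},\qquad D=\lceil2u\rceil,\qquad \eta(k)=C_0u^{3/2}\sqrt{k/n},\qquad Z(k)=\frac1{4\sqrt\Lambda\,\eta(k)} .
\end{equation}
Let $b_0$ be the largest number in $\{1,2,4,\dots\}$ with $Z(b_0)\ge1$, or $b_0=1$ if there is none. Let
\[
L=\min\{\log_2b_0,\ \lceil2\log_2(8d/\eps)\rceil\},\qquad M_0=\lceil u(60/\eps)^2\rceil,
\]
and for $1\le\ell\le L$ let
\[
b_\ell=2^{-\ell}b_0,\qquad w_\ell=D\arcsin(1/Z(b_\ell)),\qquad M_\ell=\lfloor(60uw_\ell/\eps)^2\rfloor .
\]

\begin{algo}[Amplified Posterior Sampling for the stages $n,\dots,2n$]\label{alg:aps}
\mbox{}
\begin{enumerate}
\item \emph{Anchors.} For each multiple $v$ of $b_0$ in $[n/2,2n]$, make $M_0$ runs at independent draws from $\pi_v$. Let $\bar G_v$ be the empirical distribution function of the outputs. This is a job of level $0$ with endpoint $v$.
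\item \emph{Increments.} For $1\le\ell\le L$ and each multiple $v$ of $b_\ell$ with $n/2+b_\ell\le v\le2n$, compute the estimator $\hat\Delta_{\ell,v}$ in \eqref{eq:inc} with $(s,t)=(v-b_\ell,v)$, $\eta=\eta(b_\ell)$, $Z=Z(b_\ell)$ and $M=M_\ell$. This is a job of level $\ell$ with endpoint $v$.
\item \emph{Scheduling.} Spread the runs of a level-$\ell$ job with endpoint $v$ over the stages $v,\dots,v+b_\ell-1$, as described in Appendix~\ref{app:main}. Omit all runs after stage $2n$.
\item \emph{Quantification.} At stage $t\in[n,2n]$, put $\tau_\ell=b_\ell(\lfloor(t+1)/b_\ell\rfloor-1)$ and report
\[
\hat G_t=\bar G_{\tau_0}+\sum_{\ell=1}^L\ \sum_{v\in b_\ell\mathbb Z\,\cap\,(\tau_{\ell-1},\tau_\ell]}\hat\Delta_{\ell,v}.
\]
\end{enumerate}
\end{algo}

The definition of $\tau_\ell$ gives
\begin{equation}\label{eq:tau}
\tau_\ell+b_\ell-1\le t,\qquad \tau_\ell-\tau_{\ell-1}\in\{b_\ell,2b_\ell\},\qquad 0\le t-\tau_L\le2b_L-2 .
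\end{equation}
Also $\tau_0\ge n/2$, because either $b_0=1$ or $b_0\le n/16$. Hence $\hat G_t$ uses at most two increments per level, and every job that it uses is finished by stage $t$.

\section{Convergence Analysis}

We first state the properties of exponential families that we need. We then give the upper bounds, followed by the matching lower bounds. Complete proofs are in the appendices.

\subsection{Exponential Families of Distributions}

An exponential family has densities $p(x|\theta)=\exp(\theta^\top T(x)-A(\theta))$ with respect to a base measure. We use two sets of conditions.

\begin{assumption}[Independent inputs]\label{as:prod}
The model and the prior are products of $d$ factors. There are $m,\kappa\ge1$ such that each factor is an exponential family with the following properties.
\begin{enumerate}
\item Its parameter set $\Theta^i\subseteq\RR^{m_i}$, with $m_i\le m$, is closed and convex and has nonempty interior.
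\item $\nabla^2A^i\succeq\kappa^{-1}I$ on $\Theta^i$. On the open $\kappa^{-1}$-neighborhood of $\Theta^i$, $A^i$ is finite and $\nabla^2A^i\preceq\kappa I$.
\item $\log\pi^i_0$ is concave and $\kappa$-Lipschitz on $\Theta^i$.
\end{enumerate}
\end{assumption}

A minimal exponential family has these properties for some $\kappa$ if $\Theta^i$ is a convex body in the interior of its natural parameter space and the prior is uniform. Exponential, gamma, Poisson, Bernoulli and normal inputs are therefore covered. The constants $m$ and $\kappa$ concern single inputs and do not involve $d$.

\begin{assumption}[General regular family]\label{as:gen}
The model is an exponential family with $\nabla^2A$ positive definite. The set $\Theta\subseteq\RR^d$ is closed and convex, has nonempty interior, and lies in the interior of the natural parameter space. The prior density is positive and continuous on the interior of $\Theta$.
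\end{assumption}

Assumption~\ref{as:prod} implies Assumption~\ref{as:gen} with dimension $\sum_im_i\ge d$. Under Assumption~\ref{as:prod}, $C$ denotes constants that depend only on $m$ and $\kappa$ and may change from line to line.

The first lemma says that clipping changes almost nothing, and that the clipped update has a small conditional mean.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:prod}, the following holds if $C_0=C_0(m,\kappa)$ is large enough. Let $u\ge1$, $s\ge n/2$ and $k\ge1$, and suppose that $\eta=C_0u^{3/2}\sqrt{k/n}\le1/4$. Fix an input $i$. For $s\le t\le s+k$, form $a_i$ from $\pi^i_t/\pi^i_s$ with clipping level $\eta$, and let $\delta_i(s,t)=\|\pi_t^i-(1+a_i)\pi_s^i\|_1$.
\begin{itemize}
\item[(i)] For every $\theta^c\in\Theta$, $\ \PP_{\theta^c}\big(\max_{s\le t\le s+k}\delta_i(s,t)>Ce^{-u}\big)\le2e^{-u}$.
\item[(ii)] Let $t=s+k$. Under $\PP_{\pi_0}$ and for every past, $\ \|\EE[a_i\mid\cF_s]\|_{L^2(\pi_s^i)}\le Ce^{-u/2}$.
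\item[(iii)] Let $t=s+k$. Under $\PP_{\theta^c}$, outside an $\cF_s$-event of probability at most $e^{-u}$,
\[
\|\EE[a_i\mid\cF_s]\|_{L^2(\pi_s^i)}\le\eta^2+Ce^{-u/2}.
\]
\end{itemize}
\end{lemma}

Here the expectation is over the new data, with the argument of $a_i$ held fixed.

\subsection{Convergence Results}

The next lemma is the central step. It bounds the bias of amplification for an arbitrary simulator.

\begin{lemma}\label{lem:bias}
Let $\nu=\bigotimes_{i=1}^d\nu^i$ be a product probability measure. Let $a_1(\theta^1),\dots,a_d(\theta^d)$ be independent random functions with $|a_i|\le\eta$ and $\nu^i(a_i)=0$. Suppose that $1\le Z\le1/(4\eta)$ and
\begin{equation}\label{eq:drift}
\|\EE a_i\|_{L^2(\nu^i)}\le\frac1{2Z\sqrt d}\qquad(i=1,\dots,d).
\end{equation}
Let $\mu_z=\bigotimes_i(1+za_i)\nu^i$. With $(\sigma,z,w)$ as in \eqref{eq:draw}, define the random signed measure
\[
\rho=w\,\EE_{\sigma,z}[\sigma\mu_z]-(\mu_1-\mu_0).
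\]
Then, with an absolute constant $C$, every simulator satisfies
\[
\EE\sup_y|\rho(f_y)|\le C(d+D)D\,2^{-D}.
\]
\end{lemma}

Condition \eqref{eq:drift} explains the three rates. Under the prior, the posterior is a martingale and $\EE a_i$ is negligible, so $Z$ can be of order $1/\eta$. At a fixed $\theta^c$ the mean is of order $\eta^2$, which permits $Z$ of order $1/(d^{1/4}\eta)$. Given the whole stream, $a_i$ is nonrandom and of order $\eta$, which permits only $1/(d^{1/2}\eta)$. The number of runs is proportional to $Z^{-2}$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:prod} there are constants $C_0,C_1,C$, depending only on $m$ and $\kappa$, such that the following holds for all $n,d\ge1$ and $\eps,\gamma\in(0,1/2)$. Algorithm~\ref{alg:aps} has budget
\begin{equation}\label{eq:B}
B=C\,\frac{\Lambda}{\eps^2}\,\log^8\frac d{\eps\gamma}
\end{equation}
and makes at most $\lceil B/n\rceil$ runs at any stage. It is $(\eps,\gamma)$-accurate
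\begin{itemize}
\item[(a)] on average, if $\Lambda=1$;
\item[(b)] at every $\theta^c\in\Theta$, if $\Lambda=\sqrt d$;
\item[(c)] pathwise at every $\theta^c\in\Theta$, if $\Lambda=d$.
\end{itemize}
\end{theorem}

Running the algorithm for $n=1,2,4,\dots$ gives guarantees over an infinite horizon.

\begin{corollary}\label{cor:all}
Under Assumption~\ref{as:prod}, let $\eps,\gamma\in(0,1/2)$. Let $(\PP,\Lambda)$ be $(\PP_{\pi_0},1)$, or $(\PP_{\theta^c},\sqrt d)$ for an arbitrary $\theta^c\in\Theta$. There are online algorithms, not depending on $\theta^c$, with the following properties for every simulator.
\begin{itemize}
\item[(i)] With probability at least $1-\gamma$, $\sup_y|\hat G_t(y)-G_t(y)|\le\eps$ for all $t\ge1$. The number of runs up to any stage $t\ge3$ is at most $C\Lambda\eps^{-2}(\log t)\log^8\big(d\log t/(\eps\gamma)\big)$.
\item[(ii)] For any integer $M\ge3$, at most $M$ runs are made per stage, and with probability at least $1-\gamma$,
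\[
\sup_y|\hat G_t(y)-G_t(y)|\le C\sqrt{\frac{\Lambda}{Mt}}\ \log^4\frac{dMt}{\gamma}\qquad\text{for all }t\ge1 .
\]
\end{itemize}
\end{corollary}

With $\Lambda=1$, part (ii) matches, up to logarithms, the error that we would get by spending all $Mt$ runs on the current posterior.

\begin{remark}[The inner layer]\label{rem:inner}
Suppose that a run averages $N$ independent replications with mean $H(\theta)$ and variance at most $\varsigma^2$, and that $H(\theta)$ has a posterior density bounded by $g_t$. By Chebyshev's inequality, $G_t$ differs from the posterior distribution function of $H(\theta)$ by at most
\[
g_t\int_0^\infty\min\Big\{1,\frac{\varsigma^2}{Nx^2}\Big\}\,dx=\frac{2g_t\varsigma}{\sqrt N}.
\]
Direct Monte Carlo has the same inner-layer error, and amplification does not enlarge it. A different $N$ may be used for each doubling.
\end{remark}

For large samples the independence of the inputs can be dropped.

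\begin{theorem}\label{thm:gen}
Under Assumption~\ref{as:gen}, fix $\eps,\gamma\in(0,1/2)$ and one of the criteria (a), (b), (c), with $\Lambda$ as in \eqref{eq:Lambda}. There is an online algorithm with budget \eqref{eq:B}, where $C$ is now an absolute constant, that meets the criterion for all sufficiently large $n$. For (b) and (c) this holds at every interior $\theta^c$. The algorithm does not depend on $\theta^c$, but the threshold for $n$ may.
\end{theorem}

\subsection{Optimality of the Rates}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:gen}, let $\eps\le1/32$ and $\gamma\le1/10$, and let $\theta^c$ be an interior point of $\Theta$. For all sufficiently large $n$, every algorithm that meets criterion (a), (b) or (c) has budget
\[
B\ge c\,\Lambda\,\eps^{-2},
\]
where $\Lambda$ is given by \eqref{eq:Lambda} and $c>0$ is an absolute constant. This remains true if the algorithm sees the whole stream in advance and the simulator is known to be noise-free with values in $\{0,1\}$.
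\end{theorem}

Theorems~\ref{thm:main}--\ref{thm:lower} determine the minimax budget under each criterion up to the factor $\log^8(d/(\eps\gamma))$. The rate $\sqrt d$ has a simple source. In the normal model, a draw from $\pi_t$ lies at distance $\sqrt{2d/t}\,(1+O(d^{-1/2}))$ from $\theta^c$. During one doubling the draws cross about $\sqrt d$ disjoint shells around $\theta^c$, and a fixed simulator can behave differently on each shell.

The last result shows that the savings under (a) and (b) require a biased estimator.

\begin{theorem}\label{thm:unbiased}
Under Assumption~\ref{as:gen}, consider algorithms with budget $B$ such that, for every simulator, every stream and every $t\in[n,2n]$, the conditional mean of $\hat G_t(0)$ is $G_t(0)$. Let the simulator return a fair coin flip in $\{0,1\}$ at every $\theta$. Under $\PP_{\pi_0}$, and under $\PP_{\theta^c}$ for each interior $\theta^c$, every such algorithm satisfies
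\[
\max_{n\le t\le2n}\EE\big(\hat G_t(0)-G_t(0)\big)^2\ge c\,d/B
\]
once $n$ is sufficiently large. The constant $c>0$ is absolute.
\end{theorem}

This applies to the outer-layer estimator of \citet{lz} with any $K$, to unbiased importance sampling with any proposals, and to averages over exact posterior samples, however they are coupled across stages. Self-normalized and resampled estimators are slightly biased, but their usual error bounds are of type (c), to which Theorem~\ref{thm:lower} applies.

\section{Conclusions}

Under the Bayesian model, keeping credible intervals current while the data double costs about as many simulation runs as computing one of them. A guarantee at each fixed true parameter costs a further factor $\sqrt d$. A guarantee conditional on the data, or an unbiased estimator, costs a factor $d$.

These results concern rates. We have not optimized the constants or the power of the logarithm, and we make no claim about numerical performance at moderate $d$. We count simulation runs and not the work of computing posteriors. The lower bounds are for black-box simulators, so they do not limit methods that use smoothness of $H$ or likelihood ratios inside a replication, such as the Cross Importance Sampling of \citet{lz}. The exact logarithmic factors, and a nonasymptotic version of Theorem~\ref{thm:gen}, remain open.

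\appendix

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

We work with one input and drop its index. The condition $\eta\le1/4$ implies $k\le n$ and $s\ge u$.

\paragraph{Step 1: concentration.}
For every past, $-\log\pi_s$ is $(s/\kappa)$-strongly convex on $\Theta$. Let $\hat\theta$ be its minimizer, and set $-\log\pi_s=+\infty$ off $\Theta$. For each unit vector $v$, the function
\[
x\mapsto-\log\pi_s(\hat\theta+xv)-sx^2/(2\kappa),\qquad x\ge0,
\]
is convex and has a nonnegative right derivative at $0$, so it is nondecreasing. In polar coordinates, the density of $|\theta-\hat\theta|$ under $\pi_s$ is therefore $x^{m_i-1}e^{-sx^2/(2\kappa)}$ times a nonincreasing function. Hence
\begin{equation}\label{eq:dom}
|\theta-\hat\theta|\text{ is stochastically dominated under $\pi_s$ by }\sqrt{2\kappa/n}\,\chi_m,
\end{equation}
where $\chi_m$ is the norm of a standard normal vector in $\RR^m$.

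For $\theta^*\in\Theta$ let $S_j=\sum_{l\le j}(T(\xi_l)-\nabla A(\theta^*))$, and consider the conditions
\[
\text{(T1)}\quad|\theta^*-\hat\theta|\le c_1\sqrt{u/n},\qquad\qquad
\text{(T2)}\quad\max_{j\le k}|S_{s+j}-S_s|\le c_1u\sqrt k .
\]
We claim that, for a suitable $c_1=c_1(m,\kappa)\ge1$,
\begin{equation}\label{eq:typ}
\pi_s\{\theta^*:\text{(T1) fails}\}\le e^{-2u},\qquad
\PP_{\theta^*}(\text{(T1) fails})\le e^{-u},\qquad
\PP_{\theta^*}(\text{(T2) fails})\le e^{-u}.
\end{equation}
The first bound follows from \eqref{eq:dom}. For a unit vector $v$ and $0<\lambda\le1/(2\kappa)$, the upper bound on $\nabla^2A$ gives $\EE_{\theta^*}e^{\lambda v^\top S_1}\le e^{\kappa\lambda^2/2}$. By Doob's inequality,
\[
\PP_{\theta^*}\Big(\max_{j\le J}v^\top S_j\ge x\Big)\le\exp(-\lambda x+J\kappa\lambda^2/2).
\]
We apply this to the at most $2m$ signed coordinate vectors. The choice $J=k$, $\lambda=1/(2\kappa\sqrt k)$ gives the third bound. The choice $J=s$, $\lambda=\sqrt{u/s}/(2\kappa)$ gives $|S_s|\le C\sqrt{us}$ with probability at least $1-e^{-u}$. Moreover,
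\[
0\le\log\pi_s(\hat\theta)-\log\pi_s(\theta^*)\le(|S_s|+\kappa)|\hat\theta-\theta^*|-\frac s{2\kappa}|\hat\theta-\theta^*|^2 .
\]
Thus $|\hat\theta-\theta^*|\le2\kappa(|S_s|+\kappa)/s$, which gives the second bound.

\paragraph{Step 2: a deterministic bound.}
Suppose that (T1) and (T2) hold for some $\theta^*\in\Theta$. We show that $\delta(s,t)\le Ce^{-u}$ for all $t\in[s,s+k]$. Put $S=S_t-S_s$ and
\[
\psi(\theta)=(\theta-\theta^*)^\top S-(t-s)\big[A(\theta)-A(\theta^*)-(\theta-\theta^*)^\top\nabla A(\theta^*)\big].
\]
Then $r=\pi_t/\pi_s=e^\psi/\pi_s(e^\psi)$. The bracket lies between $0$ and $\kappa|\theta-\theta^*|^2/2$. On the set $U=\{\theta\in\Theta:|\theta-\hat\theta|\le c_1\sqrt{u/n}\}$ we get
\[
|\psi|\le2c_1^2u^{3/2}\sqrt{k/n}+2\kappa c_1^2uk/n\le\eta/16,
\]
provided that $C_0\ge64\kappa c_1^2$. On all of $\Theta$ we have $\psi\le\eta/16+|S||\theta-\hat\theta|$, and $|S|\sqrt{2\kappa/n}\le\eta\le1$. So \eqref{eq:dom} gives $\pi_s(e^{2\psi})\le C$.

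Write $e^\psi=1+h+h'$ with $h=(e^\psi-1)\ind_U$. Then $|h|\le\eta/8$. By the Cauchy--Schwarz inequality and $\pi_s(U^c)\le e^{-2u}$, we have $\pi_s(|h'|)\le Ce^{-u}$. The function $r^\circ=(1+h)/(1+\pi_s(h))$ satisfies
\[
|r^\circ-1|\le\eta/2,\qquad \pi_s(|r-r^\circ|)\le\frac{2\pi_s(|h'|)}{1+\pi_s(h)}\le Ce^{-u}.
\]
Clipping is the projection onto $[-\eta/2,\eta/2]$, so $|r-1-\tilde a|\le|r-r^\circ|$. Since $\pi_s(r-1)=0$, we also have $|\pi_s(\tilde a)|\le\pi_s(|r-r^\circ|)$. Therefore $\delta(s,t)\le2\pi_s(|r-r^\circ|)\le Ce^{-u}$. Together with \eqref{eq:typ}, this proves (i).

\paragraph{Step 3: conditional means.}
Fix the past, let $t=s+k$, and let $P_\theta^k$ be the law of $k$ observations under $\theta$. Under $\PP_{\pi_0}$ the new block has the predictive law $Q=\int P^k_{\theta^*}\,\pi_s(\theta^*)\,d\theta^*$. We always have $\delta(s,t)\le2$, so Step~2 and \eqref{eq:typ} give $\EE_Q\delta(s,t)\le Ce^{-u}$. Bayes' formula gives $\EE_Qr(\theta)=1$ for each $\theta$. Hence
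\[
\pi_s(|\EE_Qa|)=\pi_s\big(|\EE_Q(a-r+1)|\big)\le\EE_Q\delta(s,t)\le Ce^{-u}.
\]
Since $|\EE_Qa|\le1$, this proves (ii).

Now suppose that (T1) holds for $\theta^c$. The Kullback--Leibler divergence of $P^k_{\theta^c}$ from $P^k_\theta$ is at most $k\kappa|\theta-\theta^c|^2/2$. Convexity, Pinsker's inequality and \eqref{eq:dom} give
\[
\|P^k_{\theta^c}-Q\|_1\le\sqrt{\kappa k}\;\pi_s(|\theta-\theta^c|)\le\sqrt{\kappa k/n}\,\big(c_1\sqrt u+\sqrt{2\kappa m}\big)\le\eta
\]
for $C_0$ large enough. As $|a|\le\eta$, the means of $a(\theta)$ under $P^k_{\theta^c}$ and under $Q$ differ by at most $\eta^2$. This proves (iii). \qed

\section{Proof of Lemma \ref{lem:bias}}

\paragraph{Step 1: a bound on a complex circle.}
Let $z\in\mathbb C$ with $|z|=2Z$. For a complex function $f\in L^2(\nu^i)$ define the random variable $U_if=\nu^i((1+za_i)f)$. Write $f=\bar f+f_0$, where $\bar f=\nu^i(f)$. Since $\nu^i(a_i)=0$, we have $U_if=\bar f+z\nu^i(a_if_0)$. Using \eqref{eq:drift} and $|z|\eta\le1/2$,
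\[
\EE|U_if|^2\le|\bar f|^2+\frac2{\sqrt d}|\bar f|\,\|f_0\|_2+\frac14\|f_0\|_2^2
\le\Big(1+\frac2d\Big)|\bar f|^2+\frac34\|f_0\|_2^2\le\Big(1+\frac2d\Big)\|f\|_2^2 .
\]
Because the $a_i$ are independent, the map $f\mapsto\mu_z(f)$ on $L^2(\nu)$ is the Hilbert space tensor product of $U_1,\dots,U_d$. Operator norms multiply under such products, so
\begin{equation}\label{eq:circle}
\EE|\mu_z(f)|^2\le(1+2/d)^d\,\nu(|f|^2)\le e^2\,\nu(|f|^2).
\end{equation}

\paragraph{Step 2: one test function.}
For real $f$, expand $\mu_z(f)=\sum_{j=0}^dg_jz^j$. Averaging \eqref{eq:circle} over the circle gives
\[
\sum_j(2Z)^{2j}\,\EE g_j^2\le e^2\nu(f^2).
\]
By \eqref{eq:riesz}, the terms of degree at most $D$ do not contribute to $\rho(f)$. Thus
\[
\rho(f)=\sum_{j>D}g_j\big(w\,\EE_{\sigma,z}[\sigma z^j]-1\big).
\]
The coefficient of $g_j$ is at most $(w+1)Z^j$ in absolute value. Minkowski's inequality gives
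\begin{equation}\label{eq:onef}
\big(\EE\rho(f)^2\big)^{1/2}\le\beta\,\nu(f^2)^{1/2},\qquad\beta=e(w+1)2^{-D}.
\end{equation}

\paragraph{Step 3: all thresholds.}
We use the dyadic argument of Rademacher and Menshov. For $x\in(0,1)$ let $y_x=\inf\{y:\nu(f_y)\ge x\}$. Let $F_x$ be a convex combination of the left limit $f_{y_x-}$ and $f_{y_x}$ with $\nu(F_x)=x$. Put $F_0=0$ and $F_1=1$. The functions $F_x$ take values in $[0,1]$ and are nondecreasing in $x$. Each $f_y$ equals $F_{\nu(f_y)}$ $\nu$-almost everywhere. The measure $\rho$ has a density with respect to $\nu$ that is bounded by $(w+2)2^d$, so it suffices to bound $\sup_x|\rho(F_x)|$.

Rounding $x$ down to a multiple of $2^{-(d+D)}$ changes $\rho(F_x)$ by at most $(w+2)2^{-D}$. After rounding, $F_x$ is a sum of increments $h_{q,j}=F_{(j+1)2^{-q}}-F_{j2^{-q}}$, with at most one for each $q=0,\dots,d+D$. For fixed $q$ we have $\sum_j\nu(h_{q,j}^2)\le\sum_j\nu(h_{q,j})=1$. By \eqref{eq:onef},
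\[
\EE\max_j|\rho(h_{q,j})|\le\Big(\sum_j\EE\rho(h_{q,j})^2\Big)^{1/2}\le\beta .
\]
Hence $\EE\sup_y|\rho(f_y)|\le(d+D+1)\beta+(w+2)2^{-D}$. The lemma follows from $w\le2D$. \qed

\section{Proof of the Upper Bounds}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $C_0$ as in Lemma~\ref{lem:reg}. In this proof the constants $C$ do not depend on $C_1$. Since $d/(\eps\gamma)\ge4$, any expression $Cu^p(d/(\eps\gamma))^pe^{-u/2}$ with fixed $p$ is at most $1$ once $C_1$ is large. We use this fact finitely many times. We also take $C_1$ large enough that $L\le u$.

\paragraph{Step 1: budget and schedule.}
By the definition of $b_0$ we have $Z(2b_0)<1$. Together with $2^L\le128d^2/\eps^2$, this gives
\begin{equation}\label{eq:sizes}
n/b_0\le32C_0^2\Lambda u^3,\qquad n/b_L\le Cu^3d^3/\eps^2,\qquad 1\le Z(b_\ell)\le16d/\eps\quad(1\le\ell\le L).
\end{equation}
For $\ell\ge1$ we have $w_\ell^2\le4D^2/Z(b_\ell)^2\le C\Lambda u^5b_\ell/n$. Hence $M_\ell/b_\ell\le C\Lambda u^7/(\eps^2n)$, and by \eqref{eq:sizes} the same bound holds for $\ell=0$. Therefore
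\[
\bar M:=\sum_{\ell=0}^L\frac{M_\ell}{b_\ell}\le\frac{C\Lambda u^8}{\eps^2n}.
\]
There are at most $2n/b_\ell$ jobs of level $\ell$, so the total number of runs is at most $2n\bar M$. This gives \eqref{eq:B}.

Give every stage $\lceil\bar M\rceil$ slots, and assign the jobs to free slots in the order $\ell=L,L-1,\dots,0$. The intervals $[v,v+b_\ell)$ are dyadic, so any two are nested or disjoint. Within the interval of a level-$\ell$ job, finer jobs occupy at most $b_\ell\sum_{\ell'>\ell}M_{\ell'}/b_{\ell'}$ slots. At least $M_\ell$ slots remain free, so the assignment succeeds. It does not depend on the data.

\paragraph{Step 2: three good events.}
Call $(s,k)$ an \emph{increment pair} if $(s,k)=(v-b_\ell,b_\ell)$ for some job of level $\ell\ge1$. If $b_L>1$, call $(s,2b_L)$ a \emph{remainder pair} for each multiple $s$ of $b_L$ in $[n/2,2n]$. Every pair has $k\le b_0$ and $\eta(k)\le1/4$. The estimator $\hat G_t$ depends on $t$ only through $\lfloor(t+1)/b_L\rfloor$. By \eqref{eq:sizes}, the number of pairs and the number of distinct estimators are at most $Cu^3d^3/\eps^2$.

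\smallskip
\noindent(G1) \emph{For every pair $(s,k)$, every input $i$ and every $t\in[s,s+k]$, we have $\delta_i(s,t)\le Ce^{-u}$ with clipping level $\eta(k)$.}

This event involves only the stream. By Lemma~\ref{lem:reg}(i), it fails for a given pair with probability at most $2de^{-u}$. This holds under every $\PP_{\theta^c}$, and hence under $\PP_{\pi_0}$.

\smallskip
\noindent(G2) \emph{For every increment pair, the measure $\rho$ built from \eqref{eq:mu} satisfies $\sup_y|\rho(f_y)|\le e^{-u/2}$.}

We apply Lemma~\ref{lem:bias} with $\nu=\pi_s$, $\eta=\eta(k)$ and $Z=Z(k)$. In cases (a) and (b) we condition on $\cF_s$. The new observations of different inputs are then independent, in case (a) because $\pi_s$ is a product. By \eqref{eq:sizes}, $Ce^{-u/2}\le1/(4Z\sqrt d)$ for large $C_1$. In case (a), Lemma~\ref{lem:reg}(ii) therefore gives \eqref{eq:drift}. In case (b),
\[
\eta^2=\frac1{16Z^2\sqrt d}\le\frac1{4Z\sqrt d},
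\]
so Lemma~\ref{lem:reg}(iii) gives \eqref{eq:drift} outside an $\cF_s$-event of probability at most $de^{-u}$. Since $2^{-D}\le e^{-u}$, Markov's inequality shows in both cases that (G2) fails for a given pair with probability at most $de^{-u}+C(d+u)ue^{-u/2}$.

In case (c) we condition on the whole stream. The $a_i$ are then nonrandom, hence independent, and \eqref{eq:drift} holds because $|a_i|\le\eta=1/(4Z\sqrt d)$. So (G2) holds for every stream and every simulator when $C_1$ is large.

\smallskip
\noindent(G3) \emph{For every $t\in[n,2n]$, $\ \sup_y\big|\hat G_t(y)-\EE[\hat G_t(y)\mid\text{stream}]\big|\le\eps/4$.}

Given the stream, $\hat G_t(y)=\sum_lv_l\sigma_l\ind\{Y_l\le y\}$, where the pairs $(\sigma_l,Y_l)$ are independent and the weights $v_l$ are nonrandom. Using \eqref{eq:tau} and $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
\[
V^2:=\sum_lv_l^2\le\frac1{M_0}+2\sum_{\ell\ge1:\,M_\ell\ge1}\frac{w_\ell^2}{M_\ell}\le\frac{5\eps^2}{3600\,u}.
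\]
Symmetrize with independent random signs and order the terms by the values $Y_l$. The symmetrized supremum is at most the largest absolute partial sum. By Doob's $L^2$ inequality, the supremum in (G3) thus has conditional mean at most $4V$. Changing one pair changes it by at most $2|v_l|$. By McDiarmid's inequality, with conditional probability at least $1-e^{-u}$ it is at most
\[
(4+\sqrt{2u})V\le6\sqrt5\,\eps/60<\eps/4 .
\]

A union bound shows that the three events fail with total probability at most $Cu^5d^4\eps^{-2}e^{-u/2}$. This is at most $\gamma/2$ for large $C_1$.

\paragraph{Step 3: the error on the good events.}
Fix $t\in[n,2n]$ and write
\[
G_t=G_{\tau_0}+\sum_{\ell=1}^L\sum_v(G_v-G_{v-b_\ell})+(G_t-G_{\tau_L}),
\]
with the same range of $v$ as in Algorithm~\ref{alg:aps}. The double sum has at most $2u$ terms. Given the stream, the anchor $\bar G_{\tau_0}$ has mean $G_{\tau_0}$.

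Consider one increment. Both $\pi_v$ and $\mu_1$ are product probability measures, so (G1) gives $\|\pi_v-\mu_1\|_1\le Cde^{-u}$. With (G2) we get
\[
\sup_y\big|w_\ell\,\EE_{\sigma,z}[\sigma\mu_z(f_y)]-(G_v(y)-G_{v-b_\ell}(y))\big|\le e^{-u/2}+Cde^{-u}.
\]
If $M_\ell\ge1$, the first term inside the absolute value is the conditional mean of $\hat\Delta_{\ell,v}(y)$. If $M_\ell=0$, the algorithm replaces this term by zero, which adds an error of at most $w_\ell<\eps/(60u)$.

The remainder $G_t-G_{\tau_L}$ vanishes if $b_L=1$. Otherwise $L=\lceil2\log_2(8d/\eps)\rceil$, and
\[
\eta(2b_L)=2^{(1-L)/2}\eta(b_0)\le\frac{\eps}{16d}.
\]
By \eqref{eq:tau} and (G1) for the pair $(\tau_L,2b_L)$,
\[
\|\pi_t-\pi_{\tau_L}\|_1\le\sum_i\big(\eta(2b_L)+\delta_i(\tau_L,t)\big)\le\eps/16+Cde^{-u}.
\]
Adding these bounds to (G3) gives, for large $C_1$,
\begin{equation}\label{eq:final}
\Err_n\le\frac\eps4+\frac\eps{30}+\frac\eps{16}+Cdu\,e^{-u/2}\le\frac\eps2 .
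\end{equation}
This proves (a) and (b). For (c), let $E$ be the event (G1). On $E$, the event (G2) holds for every simulator, and (G3) has conditional probability at least $1-\gamma$. \qed

\subsection{Proof of Corollary \ref{cor:all}}

For each $j\ge0$, run Algorithm~\ref{alg:aps} with $n=2^j$ and $\gamma_j=\gamma/(2(j+1)^2)$, and use its output for $2^j\le t<2^{j+1}$. The $\gamma_j$ sum to less than $\gamma$. Copy $j$ makes runs only at stages in $[2^{j-1},2^{j+1}]$. Summing \eqref{eq:B} over $j\le1+\log_2t$ proves (i).

For (ii), use the accuracy $\eps_j=C'\sqrt{\Lambda/(Mn)}\,\log^4(dMn/\gamma)$ with $C'\ge1$. If $\eps_j\ge1/2$, report the constant $1/2$ and make no runs. Otherwise $\eps_j\ge(Mn)^{-1/2}$ gives $\log(d/(\eps_j\gamma_j))\le C\log(dMn/\gamma)$. The budget of copy $j$ then satisfies $B/n\le CM/C'^2$. For large $C'$ this is at most $M/5\le\lfloor M/3\rfloor$. At most three copies are active at any stage, so at most $M$ runs are made per stage. \qed

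\section{Analysis for General Families}

Let $\theta^c$ be interior, $\Sigma=\nabla^2A(\theta^c)$ and $\bar T_t=t^{-1}\sum_{l\le t}T(\xi_l)$. The map $\nabla A$ is injective. We use the Bernstein--von Mises theorem for exponential families in the following form: $\PP_{\theta^c}$-almost surely,
\begin{equation}\label{eq:bvm}
\big\|\text{law of }\nabla A(\theta)\text{ under }\pi_t\ -\ N(\bar T_t,\Sigma/t)\big\|_1\longrightarrow0 .
\end{equation}
This is classical; see \citet{johnson} and \citet[Chapter~10]{vdv} for related statements. We recall the argument. For large $t$ the maximum likelihood estimator $\check\theta_t$ solves $\nabla A(\check\theta_t)=\bar T_t$, and it tends to $\theta^c$. By concavity, the log-likelihood minus its maximum is at most $-ct\min\{|\theta-\check\theta_t|^2,1\}$ for some $c>0$. The complement of any fixed neighborhood of $\theta^c$ is therefore negligible. Taylor expansion and dominated convergence give pointwise convergence of the posterior density of $\sqrt t(\nabla A(\theta)-\bar T_t)$, and Scheff\'e's lemma gives \eqref{eq:bvm}.

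The boundary of $\Theta$ has prior measure zero, so almost every $\theta^c$ is interior.

\subsection{Proof of Theorem \ref{thm:gen}}

Let $\hat\Sigma$ be $I/n$ plus the sample covariance matrix of $T(\xi_l)$, $l\le n/2$. Put $\zeta_l=\hat\Sigma^{-1/2}T(\xi_l)$, and use the parameter $\phi=\hat\Sigma^{-1/2}\nabla A(\theta)$, with true value $\phi^c$. A run requested at a value of $\phi$ outside the image of $\Theta$ is made at a fixed point of $\Theta$. We apply Algorithm~\ref{alg:aps} to the product measures
\[
\tilde\pi_t=N(\bar\zeta_t,I/t),
\]
where $\bar\zeta_t$ is the mean of $\zeta_1,\dots,\zeta_t$. These are the posteriors of the \emph{normal model}, in which the $\zeta_l$ are i.i.d.\ $N(\phi,I)$ and the prior is flat. Appendix~\ref{app:reg} uses only that $\pi_s$ is proper, so it applies to this model with $m=\kappa=1$. Part (ii) of Lemma~\ref{lem:reg} is then read as a statement about the predictive law $Q$. The budget is \eqref{eq:B} with an absolute constant.

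Let $n\to\infty$ with $d,\eps,\gamma$ fixed. We regard $\pi_t$ as a law of $\phi$. By \eqref{eq:bvm} and $\hat\Sigma\to\Sigma$,
\begin{equation}\label{eq:close}
\max_{n/2\le t\le2n}\|\pi_t-\tilde\pi_t\|_1\to0\qquad\text{almost surely}.
\end{equation}
Step~3 of the proof of Theorem~\ref{thm:main} is deterministic. The bound for (G3), and the bound for (G2) in case (c), hold for every stream. We show that the remaining probability bounds hold up to $o(1)$, uniformly over simulators. By \eqref{eq:sizes} the number of pairs $(s,k)$ is bounded and $k/n$ is bounded away from zero. It therefore suffices to treat one pair, along subsequences on which $s/n$ and $k/n$ converge.

\emph{The event (G1).} Under $\PP_{\theta^c}$, Donsker's theorem and $\hat\Sigma\to\Sigma$ show that $x\mapsto n^{-1/2}\sum_{l\le xn}(\zeta_l-\phi^c)$ converges weakly to a standard Brownian motion. So, for each coordinate, the probabilities that (T1) and (T2) fail at $\phi^c$ have the same limits as in the normal model. These limits are at most $e^{-u}$. Step~2 of Appendix~\ref{app:reg} is deterministic, so (G1) fails for the pair with probability at most $2de^{-u}+o(1)$. Fatou's lemma gives the same bound under $\PP_{\pi_0}$.

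\emph{The event (G2) in cases (a) and (b).} Condition on $\cF_s$, which determines $\hat\Sigma$ and hence the simulator as a function of $\phi$. Put
\[
X=k^{-1/2}\sum_{l=s+1}^{s+k}(\zeta_l-\bar\zeta_s)=\sqrt k\,(\phi^c-\bar\zeta_s)+W,\qquad
W=k^{-1/2}\sum_{l=s+1}^{s+k}(\zeta_l-\phi^c).
\]
The mean of $\tilde\pi_{s+k}$ is $\bar\zeta_s+\sqrt kX/(s+k)$, so $\sup_y|\rho(f_y)|$ is a function $\Phi(X)$. Changing $X_i$ by $h$ changes $\tilde\pi^i_{s+k}$ by at most $|h|$ in $L^1$. It therefore changes $a_i$ by at most $2|h|$ in $L^1(\tilde\pi_s^i)$, and $\mu_z$ by at most $2Z|h|$ for $|z|\le Z$. Thus $\Phi$ is bounded by $w+2$ and is $2(w+1)Z$-Lipschitz in each coordinate. These constants are bounded uniformly in $n$, the past and the simulator.

Under $\PP_{\theta^c}$, the central limit theorem shows that the bounded-Lipschitz distance between the conditional law of $W$ and $N(0,I)$ tends to zero in probability. We may therefore replace $W$ by an independent standard normal vector. This changes $\EE[\Phi(X)\mid\cF_s]$ by an amount that tends to zero in mean, uniformly over simulators.

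In case (b), $X$ now has its conditional law in the normal model. When (T1) holds for all coordinates, Step~3 of Appendix~\ref{app:reg} and Lemma~\ref{lem:bias} bound the conditional mean of $\Phi(X)$ by $C(d+u)ue^{-u}$, as before.

In case (a), we make the replacement conditionally on $\theta^c$ and use dominated convergence over the prior. Given $\cF_s$, the parameter $\phi^c$ has law $\pi_s$. By \eqref{eq:close} we may replace this law by $\tilde\pi_s$. Then $X$ has its predictive law in the normal model, and the same bound applies. In both cases Markov's inequality gives the earlier estimate for (G2), up to $o(1)$.

By \eqref{eq:final}, with probability at least $1-\gamma/2-o(1)$ the algorithm estimates every $\tilde\pi_t(f_y)$ within $\eps/2$. With \eqref{eq:close} this proves (a) and (b). For (c), let $E$ be the event that (G1) holds and the maximum in \eqref{eq:close} is at most $\eps/2$. \qed

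\section{Proof of the Lower Bounds}

We first find many disjoint regions that the posterior visits during one doubling.

\begin{lemma}\label{lem:sep}
Under Assumption~\ref{as:gen}, let $\theta^c$ be interior and let $t_j=n+\lfloor jn/J\rfloor$ for $j=1,\dots,J$. Consider two choices:
\begin{itemize}
\item[(i)] $J=\max\{1,\lfloor\sqrt d/16\rfloor\}$ and $q_j=\EE_{\theta^c}\pi_{t_j}$;
\item[(ii)] $J=\max\{1,\lfloor d/256\rfloor\}$ and $q_j=\pi_{t_j}$.
\end{itemize}
In both cases, the disjoint sets $R_j=\{\theta\in\Theta:q_j(\theta)>q_l(\theta)\text{ for all }l\ne j\}$ satisfy $\EE_{\theta^c}\pi_{t_j}(R_j)\ge19/20$ for all $j$ once $n$ is large. In case (i) the sets are nonrandom.
\end{lemma}

\begin{proof}
If $J=1$, then $R_1=\Theta$. Let $J\ge2$. We have
\begin{equation}\label{eq:bc}
q_j(R_j^c)\le\sum_{l\ne j}\int_{\{q_l\ge q_j\}}q_j\le\sum_{l\ne j}\int\sqrt{q_jq_l}.
\end{equation}
The affinity $\int\sqrt{q_jq_l}$ is invariant under reparametrization and uniformly continuous in total variation. Use the coordinates $\sqrt n\,\Sigma^{-1/2}(\nabla A(\theta)-\nabla A(\theta^c))$, and put $x_j=1+j/J\in[1,2]$. By \eqref{eq:bvm}, $\pi_{t_j}$ is at total variation distance $o(1)$ from $N(X_{n,j},I/x_j)$, where $X_{n,j}=\sqrt n\,\Sigma^{-1/2}(\bar T_{t_j}-\nabla A(\theta^c))$. The vector $(X_{n,j})_j$ converges in law to $(W(x_j)/x_j)_j$ for a standard Brownian motion $W$ in $\RR^d$.

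In case (i), weak convergence and Scheff\'e's lemma show that $q_j$ converges in total variation to $N(0,2I/x_j)$. The affinity tends to
\[
\Big(1-\frac{(x_j-x_l)^2}{(x_j+x_l)^2}\Big)^{d/4}\le\exp\Big(-\frac{d(j-l)^2}{64J^2}\Big)\le e^{-4|j-l|}.
\]
In case (ii), the affinity of $N(X,I/x_j)$ and $N(X',I/x_l)$ is at most $\exp(-|X-X'|^2/8)$. The coordinates of $W(x_j)/x_j-W(x_l)/x_l$ are independent centered normal variables with variance $|1/x_j-1/x_l|\ge|j-l|/(4J)$. So the upper limit of the expected affinity is at most
\[
\Big(1+\frac{|j-l|}{16J}\Big)^{-d/2}\le\exp\Big(-\frac{d|j-l|}{64J}\Big)\le e^{-4|j-l|}.
\]
The lemma follows from \eqref{eq:bc} and $2\sum_{h\ge1}e^{-4h}<1/20$.
\end{proof}

The next lemma shows that each region needs its own runs.

\begin{lemma}\label{lem:test}
Let $\PP$ be any law of the stream, possibly a point mass, and let $\eps\le1/32$. Let $R_1,\dots,R_J$ be disjoint nonrandom Borel sets, and let $t_j\in[n,2n]$ satisfy $\PP(\pi_{t_j}(R_j)\ge1/2)\ge3/4$. Suppose that an algorithm, which may see the whole stream, has $\PP(\Err_n>\eps)\le1/10$ for every noise-free simulator $H:\Theta\to\{0,1\}$. Then its budget is at least $J/(512\eps^2)$.
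\end{lemma}

\begin{proof}
Divide each $R_j$, and the rest of $\Theta$, into cells by intersecting with a grid of cubes of side $h$. Let $H$ be constant on cells, with values that are independent of each other and of the stream. Under $\mathbb Q_0$ each value is $0$ with probability $1/2$. Under $\mathbb Q_j$ this probability is $1/2+8\eps$ on the cells of $R_j$ and $1/2$ elsewhere. We use the same symbols for the joint laws of $H$, the stream and the algorithm.

Given the stream, $G_{t_j}(0)$ has mean $1/2$ under $\mathbb Q_0$ and mean $1/2+8\eps\pi_{t_j}(R_j)$ under $\mathbb Q_j$. Its variance is at most the largest posterior mass of a cell. This tends to zero as $h\to0$, because the posterior has a density. Hence the event $\{\hat G_{t_j}(0)>1/2+2\eps\}$ has probability at most $1/10+o(1)$ under $\mathbb Q_0$, and at least $3/4-1/10-o(1)$ under $\mathbb Q_j$. Fix $h$ so small that these probabilities differ by at least $1/2$ for every $j$. By Pinsker's inequality, the Kullback--Leibler divergence of the law of the algorithm's transcript under $\mathbb Q_0$ from its law under $\mathbb Q_j$ is at least $1/2$.

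In the chain rule for this divergence, only the first run in each cell of $R_j$ contributes. Each such run contributes $-\frac12\log(1-256\eps^2)\le256\eps^2$. So under $\mathbb Q_0$ the expected number of runs in $R_j$ is at least $1/(512\eps^2)$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For (a), apply Lemma~\ref{lem:test} with $\PP=\PP_{\pi_0}$, $J=1$ and $R_1=\Theta$.

In both cases of Lemma~\ref{lem:sep}, Markov's inequality gives $\PP_{\theta^c}(\pi_{t_j}(R_j)<1/2)\le1/10$ for large $n$. For (b), apply Lemma~\ref{lem:test} with $\PP=\PP_{\theta^c}$ and the nonrandom sets of case (i). Their number is $J\ge\sqrt d/32$.

For (c), use case (ii), where $J\ge d/512$. By Markov's inequality again, with probability at least $4/5$ at least half of the indices satisfy $\pi_{t_j}(R_j)\ge1/2$. The set $E$ in Definition~\ref{def:acc}(c) has probability at least $9/10$, so it contains such a stream. Apply Lemma~\ref{lem:test} to the point mass at this stream and to those indices. This gives $B\ge J/(1024\eps^2)$. \qed

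\subsection{Proof of Theorem \ref{thm:unbiased}}

Take $J$, $t_j$ and $R_j$ from case (ii) of Lemma~\ref{lem:sep}. Their definition does not involve $\theta^c$. Fix a stream. For the fair-coin simulator, let $N_j$ be the expected number of runs in $R_j$, and let $V_j$ be the variance of $\hat G_{t_j}(0)$. We may assume that all $V_j$ are finite.

For $|\lambda|<1/2$, consider the $\{0,1\}$-valued simulator with $\PP(Y=0\mid\theta)=1/2+\lambda\ind_{R_j}(\theta)$. The likelihood ratio of the transcript relative to $\lambda=0$ is $\prod(1+2\lambda(1-2Y))$, where the product is over the runs in $R_j$. This is a polynomial in $\lambda$ of degree at most $B$ with bounded coefficients. Its linear coefficient $S=2\sum(1-2Y)$ is a sum of martingale differences under $\lambda=0$, with mean $0$ and variance $4N_j$.

By unbiasedness, the mean of $\hat G_{t_j}(0)$ under this simulator is $1/2+\lambda\pi_{t_j}(R_j)$. Comparing linear coefficients gives the Cram\'er--Rao bound
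\[
\pi_{t_j}(R_j)=\EE[\hat G_{t_j}(0)\,S]\le2\sqrt{N_jV_j}.
\]
Since $\sum_jN_j\le B$, the Cauchy--Schwarz inequality gives $\big(\sum_j\pi_{t_j}(R_j)\big)^2\le4B\sum_jV_j$. Averaging over the stream and using Jensen's inequality, we obtain
\[
\frac1J\sum_{j=1}^J\EE V_j\ge\frac J{4B}\Big(\frac1J\sum_{j=1}^J\EE\pi_{t_j}(R_j)\Big)^2 .
\]
Under $\PP_{\theta^c}$, the lower limit of the average in parentheses is at least $19/20$ by Lemma~\ref{lem:sep}. By Fatou's lemma the same holds under $\PP_{\pi_0}$. For large $n$ the right side is therefore at least $J/(5B)\ge d/(2560B)$. \qed

\end{document}
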